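# A Short Proof of the Max-Min Quantile Asymptotics for I.I.D. Utilities with Regular Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $LN$ indivisible resources, with $L$ a fixed positive integer, be divided among $N$ agents whose utilities are additive, nonnegative and i.i.d. with a continuous distribution $F$. Glazner and Leshem showed that the max-min value is asymptotic in probability to $LF^{-1}(1-\ln N/N)$ when $F$ is bounded or of Weibull type. For $L=1$ they allowed any regularly varying upper-tail quantile, and obtained additive convergence for bounded and admissible Weibull-type distributions. We give a short proof of these statements under the same hypotheses. The lower bound comes from letting each agent and each resource name five favorite partners. The upper bound comes from counting how many resources the agents need. Apart from elementary probability and calculus, the proof uses only Hall's marriage theorem.

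**Index Terms:** max-min fairness, bottleneck assignment, random utilities, Hall's theorem, price of fairness.

## I. Introduction

A max-min fair allocation makes the worst-off agent as well off as possible. With one resource per agent, finding it is the bottleneck assignment problem. Pferschy [1] bounded the expected optimum of that problem for random costs, and Spivey [2] computed its asymptotic moments. Random utilities have also been studied under other fairness criteria, such as proportionality [3].

Glazner and Leshem [4] recently expressed the max-min value $M_{N,K}$ for $N$ agents and $K$ resources through the quantile
$$q_N:=F^{-1}\left(1-\frac{\ln N}{N}\right)$$
of the common utility distribution. Under the tail conditions recalled in Section II, their two main theorems state that $M_{N,N}$ is close to $q_N$ [4, Theorem 1] and that $M_{N,LN}$ is close to $Lq_N$ [4, Theorem 3].

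Their proof has two substantial ingredients. The first is the Erdős–Rényi threshold theorem for perfect matchings [5], which they quote. Its textbook proof [6, Theorem 6.1] passes to minimal violations of Hall's condition, derives their structure, and counts them at the critical edge probability. The second is an $L^2$ law of large numbers for the optimal sum welfare. It is proved through an exponential representation of maxima, the uniform convergence theorem for regular variation, Potter's bounds and uniform integrability. This paper shows that neither ingredient is needed.

**Novelty and contributions:** We bound the max-min value between quantiles by two arguments that hold for every continuous $F$.

- *Five favorites replace the threshold theorem.* We look for a matching among the five largest entries of each row and column. Its existence depends only on ranks, and follows from a one-line union bound with no edge probability and no minimal counterexample. The term $\ln N$ enters afterwards, through a single binomial tail. The method locates the critical mean degree only to within $O(\ln\ln N)$, which is coarser than [5]. This precision suffices even for the additive statement of [4].
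- *Counting replaces the sum-welfare analysis.* An agent who values no resource above $\tau$ needs $L+1$ resources to exceed $L\tau$, so not too many agents can be of this kind. This observation gives the upper bound in both theorems, and involves no moment of the utilities.

The vanishing price of fairness of [4] for bounded and Weibull-type utilities follows in a few more lines. The same bounds extend the result for $K=LN$ to lognormal utilities. They also make it additive for bounded utilities and for admissible Weibull-type tails with coefficient below one.

Several ideas are borrowed. Applying Hall's theorem to a graph in which every vertex picks a fixed number of partners is due to Walkup [7], who used such graphs for the random assignment problem [8]. He showed by a finer count that two independent picks suffice; we take five so that the crudest count works. Graphs formed from each vertex's best edges under shared random weights were studied by Cooper and Frieze [9]. The obstruction from an empty row is classical [5], and a count of needed goods appears in an example in [3, Remark 3.1]. Splitting the resources into $L$ square blocks is done in [3] and [4]. From [4] we also keep the plan of squeezing the value between two quantiles and comparing them by the mean value theorem.

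Section II gives the model and the tail classes. Section III treats $K=N$, Section IV treats $K=LN$, and Section V concludes. Two short calculus estimates are placed in the appendices. The separate fixed-agent result of [4] already has a brief proof by Chebyshev's inequality and is not revisited.

## II. Problem Formulation

Agent $i\in\{1,\dots,N\}$ has utility $U_{i,j}$ for resource $j\in\{1,\dots,K\}$. The $U_{i,j}$ are nonnegative and i.i.d., with a continuous distribution function $F$ that does not depend on $N$. We view them as a matrix whose rows are agents and whose columns are resources. Its entries are almost surely distinct.

An allocation is a map $g$ from resources to agents. The max-min value and the optimal sum welfare are
$$M_{N,K}:=\max_g\,\min_i\sum_{j:\,g(j)=i}U_{i,j},\qquad S_{N,K}:=\sum_{j=1}^K\max_i U_{i,j}.$$

Throughout, $N$ is sufficiently large, and "with high probability" means with probability tending to one as $N\to\infty$. We write $x_N\sim y_N$ when $x_N/y_N\to1$.

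We use Hall's theorem [10] in the following form. If a bipartite graph on $N$ agents and $N$ resources has no perfect matching, then some set $X$ of agents has fewer than $|X|$ neighbors.

### A. Distribution Classes

With $F^{-1}(u):=\inf\{x:F(x)\ge u\}$, put
$$Q(t):=F^{-1}(1-1/t)\quad(t>1),\qquad V(y):=Q(e^y)\quad(y>0).$$
Thus $q_N=Q(N/\ln N)$. Both functions are positive and nondecreasing, and continuity of $F$ gives
$$\Pr\bigl(U_{i,j}>Q(t)\bigr)=1/t. \tag{1}$$

A positive function $f$ is *regularly varying with index* $\rho$ if $f(ct)/f(t)\to c^\rho$ as $t\to\infty$, for each $c>0$. The classes used in [4] are as follows.

**Definition 1.** The distribution $F$

- has a *regularly varying upper-tail quantile* if $Q$ is regularly varying with some index $\rho\ge0$;
- has a *Weibull-type tail* with coefficient $\theta\ge0$ if $V$ is regularly varying with index $\theta$;
- has an *admissible Weibull-type tail* if, in addition, $\theta<2$, $V$ is eventually continuously differentiable, and $yV'(y)/V(y)\to\theta$;
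- is *bounded* if it has a finite positive upper endpoint $x_F$.

When $F$ is bounded, $Q$ and $V$ tend to $x_F$, so both are regularly varying with index zero. The ratio statements below therefore need no separate bounded case.

We need one standard fact. If $f$ is nondecreasing and regularly varying with index $\rho$, then
$$x_N\sim y_N\to\infty\quad\Longrightarrow\quad f(x_N)\sim f(y_N). \tag{2}$$
Indeed, for each $c>1$ we eventually have $f(y_N/c)\le f(x_N)\le f(cy_N)$. All limit points of $f(x_N)/f(y_N)$ thus lie in $[c^{-\rho},c^{\rho}]$, and we let $c\downarrow1$.

## III. One Resource per Agent

The first main result concerns square utility matrices.

**Theorem 1** ([4, Theorem 1]).

(a) *If $F$ has a regularly varying upper-tail quantile or is bounded, then $M_{N,N}/q_N\to1$ in probability.*

(b) *If $F$ has an admissible Weibull-type tail or is bounded, then $M_{N,N}-q_N\to0$ in probability.*

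We start with the deterministic count behind the upper bound. It is stated for all $L$ because Section IV uses it too.

**Claim 1.** *Let $\tau\ge0$. If $M_{N,LN}>L\tau$, then at least $N/L$ rows contain an entry above $\tau$.*

*Proof.* Suppose $r$ rows contain such an entry. In an allocation giving everyone more than $L\tau$, each of these $r$ agents holds at least one resource, and every other agent holds at least $L+1$. Hence $r+(L+1)(N-r)\le LN$, that is, $N\le Lr$. ∎

For the lower bound, let $K=N$. The *shortlist* of an agent consists of the five resources with the largest entries in its row. The shortlist of a resource consists of the five agents with the largest entries in its column. Let $H$ be the bipartite graph joining an agent and a resource whenever at least one of them shortlists the other.

**Lemma 1.** *With high probability, $H$ has a perfect matching.*

*Proof.* Suppose it has none. By Hall's theorem, some set $X$ of agents has no edge to some set $Y$ of $N+1-|X|$ resources. Let the smaller of $X$ and $Y$ have $k+1$ elements. Then $k<N/2$, and the other set omits exactly $k$ vertices of its side. Those $k$ vertices contain the shortlist of every member of the smaller set. In particular, for some $1\le k<N/2$, there are $k$ vertices on one side whose shortlists all lie in a $k$-set on the other side.

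The shortlists on any one side are independent, since they depend on disjoint sets of entries. Each is a uniformly random $5$-set, so it lies in a given $k$-set with probability $\binom k5/\binom N5\le(k/N)^5$. A union bound over the side and the two sets, with $\binom Nk\le(eN/k)^k$, bounds the failure probability by
$$2\sum_{1\le k<N/2}\binom Nk^2\left(\frac kN\right)^{5k}\le2\sum_{1\le k<N/2}\left(\frac{e^2k^3}{N^3}\right)^k.$$
The $k$th term tends to zero for fixed $k$ and is at most $(e^2/8)^k$. Since $e^2<8$, the sum tends to zero by dominated convergence. ∎

The shortlists of agents are correlated with those of resources. This does no harm, because each event in the union bound involves the shortlists of one side only.

Now set
$$\lambda:=\ln N+5\ln\ln N,\qquad \mu:=\ln N-\ln\ln N,$$
$$a_N:=Q(N/\lambda),\qquad b_N:=Q(N/\mu),$$
so that $a_N\le q_N\le b_N$.

**Lemma 2.** *For every continuous $F$, with high probability $a_N<M_{N,N}\le b_N$.*

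*Proof.* By (1), each entry exceeds $a_N$ with probability $p=\lambda/N$. A given row or column has fewer than five such entries with probability
$$\sum_{j=0}^4\binom Njp^j(1-p)^{N-j}\le5\lambda^4e^{4-\lambda}=O\left(\frac1{N\ln N}\right).$$
So with high probability all $2N$ rows and columns have at least five entries above $a_N$. Every edge of $H$ then has utility above $a_N$, and Lemma 1 gives $M_{N,N}>a_N$.

If $M_{N,N}>b_N$, then by Claim 1 with $L=1$ every row has an entry above $b_N$. A given row has no such entry with probability
$$\eta=(1-\mu/N)^N=e^{-\mu+O(\mu^2/N)}\sim\frac{\ln N}{N}.$$
The rows are independent, so $\Pr(M_{N,N}>b_N)\le(1-\eta)^N\le e^{-N\eta}\to0$. ∎

Part (b) also needs this interval to shrink in absolute terms.

**Lemma 3.** *If $F$ has an admissible Weibull-type tail or is bounded, then $b_N-a_N\to0$.*

This is an application of the mean value theorem, given in Appendix A.

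*Proof of Theorem 1.* With high probability, $M_{N,N}$ and $q_N$ both lie in $[a_N,b_N]$. Since $N/\lambda\sim N/\mu$, applying (2) to $Q$ gives $a_N\sim b_N$, which proves (a). Lemma 3 proves (b). ∎

As an example, take the exponential signal-to-noise ratios of Rayleigh fading, for which $Q(t)=\ln t$. Lemma 2 shows that, with high probability,
$$M_{N,N}=\ln N-\ln\ln N+O\left(\frac{\ln\ln N}{\ln N}\right).$$

## IV. Proportional Growth: Several Resources per Agent

Fix a positive integer $L$ and let $K=LN$.

**Theorem 2** ([4, Theorem 3]). *If $F$ has a Weibull-type tail or is bounded, then*
$$\frac{M_{N,LN}}{Lq_N}\to1\quad\text{in probability.}$$

The theorem has a consequence for efficiency. The *price of fairness* of a max-min allocation with total utility $W$ is $1-W/S_{N,LN}$.

**Corollary 1** ([4, Corollary 1]). *If $F$ has a Weibull-type tail or is bounded, then the largest price of fairness among all max-min allocations tends to zero in probability.*

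To prove both statements, put $c_N:=Q(N\ln N)$ and let $Z$ be the number of entries above $c_N$. By (1),
$$\mathbb E Z=\frac{LN}{\ln N}. \tag{3}$$

**Lemma 4.** *For every continuous $F$, with high probability $La_N<M_{N,LN}\le Lc_N$.*

*Proof.* Split the resources into $L$ blocks of size $N$. By Lemma 2, with high probability every block can be allocated so that each agent gets more than $a_N$ from it. This gives the lower bound. For the upper bound, Claim 1, Markov's inequality and (3) give
$$\Pr(M_{N,LN}>Lc_N)\le\Pr(Z\ge N/L)\le\frac{L^2}{\ln N}\to0.\qquad∎$$

*Proof of Theorem 2.* The numbers $a_N$, $q_N$ and $c_N$ are values of $V$ at points of the form $\ln N+O(\ln\ln N)$. Applying (2) to $V$ gives
$$a_N\sim q_N\sim c_N\sim V(\ln N), \tag{4}$$
and Lemma 4 completes the proof. ∎

*Proof of Corollary 1.* Let $d_N:=Q(N^3)=V(3\ln N)$. Regular variation and (4) give $d_N=O(q_N)$. By (1), with probability at least $1-L/N$ no entry exceeds $d_N$. At most $Z$ column maxima exceed $c_N$, so on this event $S_{N,LN}\le LNc_N+Zd_N$.

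Every max-min allocation has $W\ge NM_{N,LN}$. Hence, by Lemma 4, with high probability all of them satisfy
$$1\ge\frac{W}{S_{N,LN}}\ge\frac{a_N}{c_N+d_NZ/(LN)}.$$
By (3), $Z/N\to0$ in probability. By (4), the right side therefore tends to one in probability. ∎

Because Lemma 4 assumes nothing about the tail, it also yields two statements not covered by [4, Theorem 3].

**Corollary 2.** *Let $L$ be a fixed positive integer.*

(a) *If $F$ is lognormal, then $M_{N,LN}/(Lq_N)\to1$ in probability.*

(b) *If $F$ is bounded, or has an admissible Weibull-type tail with $\theta<1$, then $M_{N,LN}-Lq_N\to0$ in probability.*

The proof is in Appendix B.

## V. Conclusion

For nonnegative i.i.d. utilities with any continuous distribution, a matching among five favorites and a count of needed resources place the max-min value between two explicit quantiles with high probability. The tail hypotheses of [4] serve only to show that these quantiles are close. This gives both main theorems of [4] at full strength, without the Erdős–Rényi theorem or a limit law for the sum welfare.

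For power-law tails and $L\ge2$, the two bounds of Lemma 4 have different orders, so the argument does not determine the max-min value in that case.

## Appendix A: Proof of Lemma 3

If $F$ is bounded, both $a_N$ and $b_N$ tend to $x_F$. Otherwise, fix $\beta\in(\theta,2)$. For large $y$ we have $0\le V'(y)\le\beta V(y)/y$. Thus $V(y)y^{-\beta}$ is eventually nonincreasing, and so
$$V'(y)=O(y^{\beta-1}). \tag{5}$$

Now $a_N=V(\ln N-\ln\lambda)$ and $b_N=V(\ln N-\ln\mu)$. The two arguments are asymptotic to $\ln N$ and differ by $\ln(\lambda/\mu)=O(\ln\ln N/\ln N)$. The mean value theorem gives
$$b_N-a_N=O\bigl((\ln N)^{\beta-2}\ln\ln N\bigr)\to0.\qquad∎$$

## Appendix B: Proof of Corollary 2

By Lemma 4 and $a_N\le q_N\le c_N$, it suffices to compare $a_N$ with $c_N$. Both are values of $V$ at points of the form $\ln N+O(\ln\ln N)$.

(a) Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Write $\ln V(y)=m+\sigma z(y)$, where $1-\Phi(z(y))=e^{-y}$. The Gaussian tail estimate $1-\Phi(z)\sim\varphi(z)/z$ gives $z(y)\sim\sqrt{2y}$ and
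$$z'(y)=\frac{1-\Phi(z(y))}{\varphi(z(y))}=O(y^{-1/2}).$$
By the mean value theorem, $\ln(c_N/a_N)=O(\ln\ln N/\sqrt{\ln N})\to0$.

(b) If $F$ is bounded, both quantiles tend to $x_F$. Otherwise, take $\beta\in(\theta,1)$ in (5) to get $c_N-a_N=O\bigl((\ln N)^{\beta-1}\ln\ln N\bigr)\to0$. ∎

## References

[1] U. Pferschy, "The random linear bottleneck assignment problem," *RAIRO Operations Research*, vol. 30, no. 2, pp. 127–142, 1996.

[2] M. Z. Spivey, "Asymptotic moments of the bottleneck assignment problem," *Mathematics of Operations Research*, vol. 36, no. 2, pp. 205–226, 2011.

[3] W. Suksompong, "Asymptotic existence of proportionally fair allocations," *Mathematical Social Sciences*, vol. 81, pp. 62–65, 2016. arXiv:1806.00218.

[4] N. Glazner and A. Leshem, "Asymptotic max-min fair allocation with random utilities," arXiv:2609.19319, 2026.

[5] P. Erdős and A. Rényi, "On random matrices," *Publ. Math. Inst. Hungar. Acad. Sci.*, vol. 8, pp. 455–461, 1964.

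[6] A. Frieze and M. Karoński, *Introduction to Random Graphs*. Cambridge University Press, 2016.

[7] D. W. Walkup, "Matchings in random regular bipartite digraphs," *Discrete Mathematics*, vol. 31, pp. 59–64, 1980.

[8] D. W. Walkup, "On the expected value of a random assignment problem," *SIAM Journal on Computing*, vol. 8, pp. 440–442, 1979.

[9] C. Cooper and A. Frieze, "On the connectivity of random $k$-th nearest neighbour graphs," *Combinatorics, Probability and Computing*, vol. 4, pp. 343–362, 1995.

[10] P. Hall, "On representatives of subsets," *Journal of the London Mathematical Society*, vol. 10, pp. 26–30, 1935.
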